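# Separated Thresholds: A Short Proof of Polynomial Solvability for Bipartite Quadratic Programs with Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Fattahi, Gómez and Küçükyavuz showed that a convex quadratic program with $n$ indicators, coupled only through a fixed number $m$ of continuous variables, can be solved in $O(n^{m+1})$ time and memory. We give a short proof that neither counts nor enumerates the cells of a hyperplane arrangement. At an optimum, an explicit gap separates the active and inactive regimes, so an optimal support can be read off from a solution of at most $m$ linear equations. The proof needs no general position assumption and lowers the memory to $O(n)$. The same argument gives their $O(n^{m+1})$ bound on branch-and-bound trees. That bound is false without a provision for ties, but it holds for all data once the gap is written into the formulation.

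**Mathematics Subject Classification:** 90C11, 90C20

## 1 Introduction

We study quadratic programs in which $n$ variables are switched on and off by indicators and interact only through $m$ free variables:

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m,\ z\in\{0,1\}^n}\ q(x,y)+\lambda^\top z
\qquad\text{s.t.}\quad x_i(1-z_i)=0,\quad i=1,\dots,n,
\tag{1}
$$

where

$$
q(x,y)=\tfrac12x^\top Dx+\tfrac12y^\top Gy+x^\top Fy+a^\top x+b^\top y,
\qquad
H:=\begin{pmatrix}D&F\\F^\top&G\end{pmatrix}\succeq0 .
$$

Here $D$ is diagonal with entries $d_i>0$, and $\lambda\ge0$. The indicator constraints may equivalently be written with sufficiently large big-$M$ constants. Throughout, $m$ is fixed and $q$ is bounded below, as it is whenever $H\succ0$. Hence (1) has an optimal solution. Running times count arithmetic operations, comparisons and square roots.

Xu, Fattahi, Gómez and Küçükyavuz [1] call (1) an *unbalanced bipartite* problem. Their theorem solves it in $O(n^3)$ time and memory for $m=2$, and in $O(n^{m+1})$ time and memory for fixed $m$ and $G\succ0$ [1, Theorem 1 and Corollary 1]. They state the same bound for the branch-and-bound tree of their Coordinate Optimality Reformulation (CORe) [1, Proposition 4].

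Both arguments use the arrangement of the $2n$ hyperplanes on which a coordinate is indifferent between its regimes. The cells must be counted, and for the algorithm they must also be listed. Listing takes work because the points that are easy to compute lie on the hyperplanes, exactly where the regime is ambiguous.

We remove this ambiguity. If $y$ is allowed to move when a coordinate is switched on, the threshold for staying inactive drops strictly below the threshold for being active. The regimes become disjoint closed sets, and a boundary point identifies its support as well as an interior point does.

### 1.1 Contributions

- We reprove the theorem of [1], for every fixed $m$, from two elementary lemmas (Theorem 1). The enumeration procedure of [1] is replaced by a single loop. The normalization, the cell count, the parametrization of facets and the sorting all disappear. The result allows singular $G$ and degenerate data, and it uses $O(n)$ memory.

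- We derive the tree bound by the same method (Theorem 2). Read literally, Proposition 4 of [1] is false, because ties can force exponentially many nodes (Proposition 1). We prove it for data in general position, for all data when ties are broken, and for all data when one constant per coordinate is tightened.

- We recover the corresponding results for robust single-index models (Proposition 2).

### 1.2 Related Work

**Hyperplane arrangements.** The tree bound in [1] follows an argument of Meng, Gómez and Mazumder [2] for penalized least trimmed squares and rests on the classical cell count [3]. A standard route to algorithms of this kind, taken by Del Pia, Dey and Weismantel [4], invokes the arrangement construction of Edelsbrunner, O'Rourke and Seidel [5]. We use neither the count nor the construction.

**Enumeration of small subsystems.** Exact methods for truncated losses generate candidates from small sets of observations placed at the threshold; see Enqvist et al. [6] and Lauer [7]. Those observations must then be classified. Lauer, for example, assumes general position and tries every assignment. Our algorithm belongs to this family, and the gap makes that step unnecessary. Lemma 2 is the Hoffman–Kruskal description of minimal faces [8, Theorem 8.4], reproved here for completeness. Counting regions by distinguished vertices is also classical [9, Section 6.1].

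**Optimality conditions with refitting.** Lemma 1 applies the usual coordinate test [10, 11] along a tilted direction. It is known that refitting sharpens such tests. This appears in the leverage-adjusted residuals of Pitsoulis and Zioutas [12], and in the separation of clusters that Telgarsky and Vattani [13] prove for $k$-means. What we add is the use of the resulting gap in place of the arrangement.

### 1.3 Outline

Sections 2 and 3.1 contain the whole proof of the main theorem. Sections 3.2 and 3.3 concern branch-and-bound, Section 4 treats single-index models, and Section 5 concludes. The example with ties is in Appendix A.

## 2 Separated Thresholds and Test Sets

### 2.1 The Threshold Gap

Let $F_i$ be the $i$th row of $F$, and put $g_i(y):=F_iy+a_i$ and $\tau_i:=\sqrt{2\lambda_id_i}$. For fixed $(y,z)$, the best choice of $x$ is $x_i=-z_ig_i(y)/d_i$, and the objective then equals

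$$
\Phi(y,z):=\tfrac12y^\top Gy+b^\top y+\sum_{i=1}^n z_i\,\frac{\tau_i^2-g_i(y)^2}{2d_i}.
\tag{2}
$$

Thus, for fixed $y$, a best choice of $z$ is the binary vector $\zeta(y)$ given by

$$
\zeta_i(y)=1\iff |g_i(y)|\ge\tau_i .
$$

Let $I:=\{i:\lambda_i>0,\ F_i\ne0\}$. For $i\notin I$, the function $\zeta_i$ is constant. For $i\in I$, define

$$
\gamma:=1+\operatorname{tr}G,\qquad \kappa_i:=d_i-\|F_i\|^2/\gamma,\qquad \sigma_i:=\sqrt{2\lambda_i\kappa_i}.
$$

**Lemma 1 (Threshold gap).** *Let $i\in I$. Then $0<\sigma_i<\tau_i$, and every optimal solution $(x^\star,y^\star,z^\star)$ of (1) with $z_i^\star=0$ satisfies $|g_i(y^\star)|\le\sigma_i$.*

*Proof.* Let $v:=(e_i,-F_i^\top/\gamma)$, where $e_i$ is the $i$th unit vector. Since $G\prec\gamma I_m$ and $F_i\neq0$,

$$
0\le v^\top Hv=d_i-\frac{2\|F_i\|^2}{\gamma}+\frac{F_iGF_i^\top}{\gamma^2}<\kappa_i<d_i .
$$

This gives the first claim.

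At the optimum, $\nabla_yq=0$ because $y$ is unconstrained, and $\partial q/\partial x_i=g:=g_i(y^\star)$ because $x_i^\star=0$. Set $z_i=1$ and move $(x^\star,y^\star)$ by $-(g/\kappa_i)v$. The new point is feasible, and the objective changes by at most $\lambda_i-g^2/(2\kappa_i)$. By optimality this quantity is nonnegative, so $|g|\le\sigma_i$. ∎

### 2.2 Test Sets

Let $\mathcal E$ be a list of $N$ linear equations in $\mathbb R^m$. An *$\mathcal E$-polyhedron* is a set defined by inequalities, each obtained from an equation of $\mathcal E$ by changing $=$ to $\le$ or $\ge$.

A *test set* for $\mathcal E$ consists of one solution, chosen arbitrarily, of each consistent subsystem of at most $m$ equations. The empty subsystem is included. A test set has at most $(N+1)^m$ points.

**Lemma 2.** *A test set for $\mathcal E$ meets every nonempty $\mathcal E$-polyhedron $P$.*

*Proof.* Choose $p\in P$ at which as many defining inequalities as possible are tight, and let $A$ be the solution set of the corresponding equations. If some $p'\in A$ lay outside $P$, the last point of $P$ on the segment from $p$ to $p'$ would keep these inequalities tight and make another one tight. Hence $A\subseteq P$. At most $m$ of the equations suffice to define $A$, so $A$ contains a point of the test set. ∎

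## 3 Bipartite Quadratic Programs with Indicators

### 3.1 An Exact Algorithm

Let $Y$ be a test set for the at most $4n$ equations

$$
g_i(y)=\pm\sigma_i,\qquad g_i(y)=\pm\tau_i,\qquad i\in I .
$$

> **Algorithm.** For each $\bar y\in Y$, solve (1) with $z$ fixed to $\zeta(\bar y)$. Return the best solution found.

**Theorem 1.** *For fixed $m$, this algorithm solves (1) in $O(n^{m+1})$ time and $O(n)$ memory.*

*Proof.* Take an optimal solution with $z^\star=\zeta(y^\star)$. By Lemma 1, for each $i\in I$ the point $y^\star$ satisfies one of the conditions

$$
g_i(y)\le-\tau_i,\qquad -\sigma_i\le g_i(y)\le\sigma_i,\qquad g_i(y)\ge\tau_i .
\tag{3}
$$

Let $P$ be the polyhedron defined by the conditions that $y^\star$ satisfies. Since $\sigma_i<\tau_i$, the map $\zeta$ is constant on $P$. By Lemma 2, $P$ contains some $\bar y\in Y$. Thus $\zeta(\bar y)=z^\star$, and the algorithm finds an optimum.

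The $O(n^m)$ points of $Y$ are generated one at a time, each from a linear system of constant size. For each of them, $z=\zeta(\bar y)$ and the coefficients of $\Phi(\cdot,z)$ are computed in $O(n)$ time. This function is a quadratic in $m$ variables and is bounded below, so one $m\times m$ linear system minimizes it. Only the input, the current candidate and the best solution are stored. ∎

### 3.2 Size of the Branch-and-Bound Tree

The CORe formulation [1, Section 3.3] keeps the objective of (1). For each $i$, it introduces binary variables $z_i^+,z_i^-$ and imposes

$$
\begin{gathered}
z_i=z_i^++z_i^-\le1,\qquad g_i(y)=g_i^0+g_i^++g_i^-,\qquad d_ix_i=-g_i^+-g_i^-,\\
|g_i^0|\le\rho_i(1-z_i),\qquad \tau_iz_i^+\le g_i^+\le U_iz_i^+,\qquad L_iz_i^-\le g_i^-\le-\tau_iz_i^-,
\end{gathered}
\tag{4}
$$

with $\rho_i=\tau_i$. We have eliminated the copies of $x_i$ and absorbed the big-$M$ constants into finite bounds $L_i,U_i$ on $g_i(y^\star)$.

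The *separated formulation* uses (4) with $\rho_i=\sigma_i$ for $i\in I$. For $i\notin I$, it keeps the constraint in (1) and fixes $z_i$ to the constant value of $\zeta_i$. Its feasible points are feasible for (1), and by (3) they include an optimal solution. It is therefore exact.

For either value of $\rho_i$ and either sign, the continuous relaxation of (4) implies

$$
z_i^\pm=0\ \Longrightarrow\ \pm g_i(y)\le\rho_i,
\qquad\qquad
z_i^\pm=1\ \Longrightarrow\ \pm g_i(y)\ge\tau_i .
\tag{5}
$$

Indeed, $z_i^+=0$ gives $g_i^+=0$, while $g_i^-\le0$ and $g_i^0\le\rho_i$. Likewise, $z_i^+=1$ gives $g_i^0=g_i^-=0$ and $g_i^+\ge\tau_i$. The other sign is symmetric.

Only the form of (5) matters for the count. Let $u_1,\dots,u_N$ be binary variables, each with an affine function $h_j$ on $\mathbb R^m$ and numbers $\alpha_j\le\beta_j$. In a *branching tree*, each internal node selects an unfixed variable, and its two children fix that variable to $0$ and to $1$. The *region* of a node is the set of $y$ satisfying

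$$
h_j(y)\le\alpha_j\ \text{ for all $u_j$ fixed to }0,\qquad h_j(y)\ge\beta_j\ \text{ for all $u_j$ fixed to }1 .
$$

Its *strict region* is defined in the same way with $h_j(y)<\alpha_j$. We call $u_j$ *tied* at $y$ if $\alpha_j=h_j(y)=\beta_j$.

**Lemma 3.** *Suppose that at most $t$ variables are tied at any one point. At each depth of a branching tree, at most $2^t(2N+1)^m$ nodes have a nonempty region, and at most $(2N+1)^m$ have a nonempty strict region.*

*Proof.* Take a test set for the $2N$ equations $h_j=\alpha_j$ and $h_j=\beta_j$. Send each of its points down from the root into every child whose region contains it. A point enters both children only when the branching variable is tied at that point. This happens at most $t$ times along any path, so the point reaches at most $2^t$ nodes of each depth. By Lemma 2, every node with a nonempty region is reached by some point.

For the second claim, pick a point in each nonempty strict region. Lower every $\alpha_j$ by some $\varepsilon>0$ so small that these finitely many points stay in their regions. No ties remain, and the first claim applies with $t=0$. ∎

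**Theorem 2.** *Fix $m$, and consider a scheme that branches on the variables $z_i^\pm$, in any order, and prunes infeasible nodes. Its tree has $O(\min\{4^n,n^{m+1}\})$ nodes in each of the following cases.*

1. *The formulation is CORe, and the data are in general position: at most $m$ of the $2n$ equations $g_i(y)=\pm\tau_i$ hold at any one point.*
2. *The formulation is CORe, the data are arbitrary, and ties go to the active regime: a node counts as infeasible if its strict region under (5) is empty.*
3. *The formulation is the separated one, and the data are arbitrary.*

*Proof.* The depth is at most $2n$, which gives $O(4^n)$. An internal node has a feasible relaxation, so its region under (5) is nonempty. Apply Lemma 3 with $t=m$ in case 1, to strict regions in case 2, and with $t=0$ in case 3. Each depth has $O(n^m)$ internal nodes, and each internal node has two children. ∎

### 3.3 Role of Ties

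The proof of [1, Proposition 4] matches feasible assignments with distinct cells. A node whose region contains an open cell has a nonempty strict region, so case 2 covers all the nodes that this argument accounts for. However, the regimes of CORe overlap at the thresholds, and a feasible assignment need not correspond to any cell. The next result shows that some provision for ties is necessary.

**Proposition 1.** *For every $n\ge9$, there is an instance of (1) with $m=1$ and $H\succ0$ on which branch-and-bound with the continuous relaxations of CORe needs at least $2^{n-8}$ nodes. This holds for every rule for branching on the $z_i^\pm$, even if the optimal value is known and used for pruning.*

The instance is given in Appendix A.

## 4 Robust Single-Index Models

The single-index model of [1, Section 4] is

$$
\min_{\theta\in\mathbb R^d,\ z\in\{0,1\}^n}\ \sum_{i=1}^n(1-z_i)\,\psi_i(\phi_i^\top\theta)+\frac1d\|\theta\|^2+\lambda^\top z,
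\tag{6}
$$

where $\psi_i:\mathbb R\to\mathbb R_+$ is a convex loss composed with a monotone link. The set $S_i:=\{s:\psi_i(s)\le\lambda_i\}$ is then an interval. As in [1], its endpoints $s_i^-\le s_i^+$ are taken as known.

CORe has one binary variable $z_i^\pm$ for each finite endpoint. In the same way as for (5), its relaxation gives

$$
z_i^\pm=0\ \Longrightarrow\ \pm(\phi_i^\top\theta-s_i^\pm)\le0,
\qquad
z_i^\pm=1\ \Longrightarrow\ \pm(\phi_i^\top\theta-s_i^\pm)\ge0 .
\tag{7}
$$

The following is [1, Proposition 5], with a provision for ties added to its first part.

**Proposition 2.** *Fix $d$.*

1. *Suppose that at most $d$ of the equations $\phi_i^\top\theta=s_i^\pm$ hold at any one point, or that ties are broken as in case 2 of Theorem 2. Then there are $O(n^d)$ feasible regime patterns, and a scheme that branches on the $z_i^\pm$ and prunes infeasible nodes has $O(n^{d+1})$ nodes.*
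2. *If every $\psi_i$ is convex, then for arbitrary data (6) reduces to $O(n^d)$ unconstrained convex problems.*

*Proof.* The first part is Lemma 3 applied to (7). The regime patterns are the nodes at the last depth of a complete branching tree.

For the second part, we create a gap by symbolic perturbation, a standard device (see, e.g., [14]). Each $S_i$ is now closed. Let $\zeta_i(\theta)=1$ exactly when $\phi_i^\top\theta\notin S_i$, and take an optimal solution $(\theta^\star,\zeta(\theta^\star))$. Let $\mathcal E_\varepsilon$ consist of the equations $\phi_i^\top\theta=s_i^\pm$ and $\phi_i^\top\theta=s_i^\pm\pm\varepsilon$, over all finite endpoints. For all small $\varepsilon>0$, the point $\theta^\star$ lies in an $\mathcal E_\varepsilon$-polyhedron on which $\zeta$ is constant, as in (3).

A subsystem of at most $d$ equations has the form $B\theta=c+\varepsilon c'$. Whenever it is consistent, it is solved by $p+\varepsilon w$, where $p=B^\dagger c$, $w=B^\dagger c'$, and $B^\dagger$ is the pseudoinverse. There are $O(n^d)$ such pairs $(p,w)$, and they do not depend on $\varepsilon$.

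For each pair, $\zeta(p+\varepsilon w)$ is the same for all small $\varepsilon>0$. It is found in $O(n)$ time by comparing $\phi_i^\top p$ with the endpoints and, in case of equality, checking the sign of $\phi_i^\top w$. By Lemma 2, applied with one sufficiently small $\varepsilon$, one of these patterns is $\zeta(\theta^\star)$. Fixing $z$ to each of them in turn therefore solves (6). ∎

## 5 Conclusion

Polynomial solvability of (1) for fixed $m$ follows from two facts. The regimes of an optimal solution are separated by a computable gap, and every nonempty polyhedron contains the solution set of at most $m$ of its boundary equations. The same gap gives a version of CORe, with no additional variables or constraints, whose branch-and-bound tree is polynomial on every instance of (1).

## A Proof of Proposition 1

**Step 1: The instance.** Take $G=1$ and $b=0$, and for every $i$ take

$$
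d_i=a_i=1,\qquad F_i=1/n,\qquad \lambda_i=1/2,\qquad U_i=-L_i=2 .
$$

Then $\tau_i=1$, and $H\succ0$ because $G-F^\top F=1-1/n>0$. If $k$ coordinates are active, (2) equals

$$
\frac{y^2}{2}-\frac kn\Bigl(y+\frac{y^2}{2n}\Bigr).
$$

This is affine in $k$, so it suffices to compare $k=0$ and $k=n$. The optimum has $k=n$ and $y=n/(n-1)$, and its value is $-n/(2n-2)\ge-1$. At this point $g_i(y)=n/(n-1)$, so the bounds $L_i,U_i$ are valid.

**Step 2: Nodes that cannot be pruned.** Consider a node at which no $z_i^-$ is fixed to $1$ and at least nine of the $z_i^+$ are free. Let $\eta_i$ be the value of $z_i^+$ if it is fixed, and let $\eta_i=1/2$ otherwise. The point

$$
y=0,\qquad z_i^-=g_i^-=0,\qquad z_i=z_i^+=g_i^+=-x_i=\eta_i,\qquad g_i^0=1-\eta_i
$$

satisfies the relaxation of (4), with $\rho_i=1$, at this node. Its objective value is

$$
-\tfrac12\sum_{i=1}^n\eta_i(1-\eta_i)\le-\tfrac98 .
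$$

The relaxation is therefore feasible, and its value lies strictly below the optimum of (1). In particular, it has no integral optimal solution. The node must be branched.

**Step 3: Counting.** Start at the root. At a branching on some $z_i^-$, follow the child with $z_i^-=0$. At a branching on some $z_i^+$, follow both children. By Step 2, each such path continues until $n-8$ of the variables $z_i^+$ are fixed. This reaches $2^{n-8}$ distinct nodes. ∎
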